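# Schelling Games with Continuous Types and Indifferent Partners

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Maximum Type-Distance Game of Bilò et al. (IJCAI 2023), agents with real-valued types fill the nodes of a connected graph, and each pays the type-distance to her most dissimilar neighbor. Equilibria always exist if a swap requires a strict gain on both sides. We ask whether stability survives when an agent also agrees to swaps that leave her cost unchanged.

Such swaps can cycle, so the potential argument for existence is lost. Nevertheless, if the types are pairwise distinct, then an equilibrium exists on every connected graph. It depends only on the ranking of the agents and, given this ranking, can be constructed in linear time. It also resists all trades within an independent set or a clique. Neither distinctness nor the line can be dropped: deciding existence is NP-complete for two repeated types, and for pairwise distinct types on a circle or in the plane.

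## 1 Introduction

"It takes two to tango", and it also takes two to exchange homes. Game-theoretic versions of Schelling's segregation model [Schelling, 1971] usually interpret this strictly: a swap happens only if both residents gain. A resident with nothing at stake therefore vetoes a move that could help her partner greatly.

This convention matters especially in the Maximum Type-Distance Game of Bilò et al. [2023]. There, a type is a number such as an income, and an agent judges a location by her most dissimilar neighbor alone. She is exactly indifferent between any two locations at which this neighbor is the same person. These ties come from overlapping neighborhoods, so perturbing the types does not remove them. Yet an arbitrarily small favor would persuade such an agent to move.

*Does the game still have equilibria if indifferent agents say yes?*

The answer separates continuous types from discrete ones. With two types, stable states may fail to exist, and deciding their existence is hard. If no two agents share a type, as happens almost surely for independent samples from a continuous distribution, then every connected graph has a stable state.

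### 1.1 Model

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. The agents are $[n]=\{1,\dots,n\}$. Their *types* lie in $[0,1]$ and are given in sorted order, $t(1)\le\dots\le t(n)$. The types are *distinct* if all these inequalities are strict. Let $d(i,j)=|t(i)-t(j)|$.

A *strategy profile* is a bijection $\sigma:[n]\to V$. In the *Swap Maximum Type-Distance Game (S-MDG)*, agent $i$ pays
$$\mathrm{cost}_i(\sigma)=\max\{d(i,j):\sigma(j)\in N(\sigma(i))\}.$$
An agent *gains* from a change if her cost strictly decreases, and *loses* if it strictly increases.

In a *trade*, the members of a coalition permute their nodes while everybody else stays. A *swap* is the exchange of nodes by two agents. A trade is *profitable* if all members gain. It is *weakly profitable* if some member gains and no member loses.

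A profile without profitable swaps is a *swap equilibrium (SE)*. We call a profile without weakly profitable swaps a *Pareto swap equilibrium (PSE)*. Every PSE is an SE.

Only in Section 3.2 do we leave the line. There, types are rational points of the circle $\mathbb R/\mathbb Z$ or of the plane, and $d$ is the arc distance or the Euclidean distance, respectively.

### 1.2 Related Work

Strategic Schelling models with discrete types were developed by Chauhan et al. [2018], Echzell et al. [2019] and Agarwal et al. [2021]. Their agents care about the fraction of same-type neighbors. For this utility, Kreisel et al. [2022] showed that deciding equilibrium existence is NP-hard.

Closest to our work is the paper of Bilò et al. [2023], which introduced the S-MDG. They prove that profitable swaps decrease the sorted cost vector lexicographically. They also prove that placing the sorted agents in any breadth-first search (BFS) order gives an SE. We build on this placement and on their description of costs by leftmost and rightmost neighbors. Rodríguez [2024] studies the same cost for seat arrangements, under the name W-utility, and proves existence for all symmetric preferences. De la Haye et al. [2026] consider disjoint coalitions of agents on a line and show that sorted partitions are swap stable. These three existence results concern swaps from which both agents gain.

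The stability notion we use is not new. Bilò, Monaco and Moscardelli [2022] study it, along with a version with transfers, for additive hedonic games with fixed-size coalitions. Deligkas et al. [2026] study it for network allocation games with anonymous preferences. In both settings the social welfare is a potential function. In ours there is no potential function.

Trades along cycles go back to the housing market of Shapley and Scarf [1974]. Damamme et al. [2015] showed that swap-stable allocations in such markets are Pareto optimal if preferences are single-peaked. Our Lemma 3 has a similar flavor, but it must handle indifference.

Finally, refinements of BFS are common in sparse matrix computations. Cuthill and McKee [1969] start at a node of low degree and sort siblings by degree. King [1970] prefers nodes that add few new neighbors. Our first sweep applies the latter rule among siblings.

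### 1.3 Our Contribution

Our main result is that every S-MDG with distinct types has a PSE, which can be computed from the ranking of the agents in $O(|E|)$ time (Theorem 1). This strengthens the construction of Bilò et al. [2023] at the same running time. The profile also admits no weakly profitable trade within an independent set or a clique, of any size. Existence holds even though weakly profitable swaps can cycle (Proposition 2).

We then show what happens without the assumptions. A PSE may fail to exist when three agents can share a type (Proposition 1), and no stable profile need exist under unrestricted side payments (Proposition 3). Deciding whether a PSE exists is NP-complete for two types (Theorem 2), and for distinct types on a circle or in the plane (Theorem 3). Table 1 compares the two equilibrium notions.

| Types | SE | PSE |
|---|---|---|
| distinct, on the line | always exists [Bilò et al., 2023] | always exists, linear time (Thm. 1) |
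| two types, $0$ and $1$ | always exists [Bilò et al., 2023] | existence NP-complete (Thm. 2) |
| distinct, on a circle or in the plane | always exists [Rodríguez, 2024] | existence NP-complete (Thm. 3) |

*Table 1: Equilibria of the S-MDG on connected graphs.*

## 2 Existence and Construction of Equilibria

We begin with three obstacles. The first concerns repeated types. If all types are $0$ or $1$, call a node *exposed* if its agent has a neighbor of the other type, and *surrounded* if all her neighbors are of the other type.

**Lemma 1.** *Let all types be $0$ or $1$. A profile fails to be a PSE if and only if there are an exposed node and a surrounded node that are non-adjacent and hold different types.*

*Proof.* Two agents of the same type merely exchange their costs when they swap. Two adjacent agents of different types pay $1$ both before and after swapping. Neither swap is weakly profitable.

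Now let non-adjacent nodes $u$ and $v$ hold different types. The agent moving from $u$ to $v$ gains exactly if $u$ is exposed and $v$ is surrounded. In that case her partner already pays $1$ and cannot lose. ∎

**Proposition 1.** *There is an S-MDG with three agents of type $0$ and three of type $1$ that has no PSE.*

*Proof.* Let $G$ be a triangle with one leaf attached to each corner, and fix a profile. Since three is odd, some leaf $v$ and its corner $c$ hold different types, say $1$ and $0$. Then $v$ is surrounded.

Suppose that neither of the other two nodes of type $0$ is exposed. One of them is a corner, because a non-exposed leaf has the type of its corner. The four nodes in the closed neighborhood of this corner then all hold type $0$, which is impossible. So some node $u\ne c$ of type $0$ is exposed. It is not adjacent to $v$, and Lemma 1 applies. ∎

The other two obstacles remain when the types are distinct.

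**Proposition 2.** *Weakly profitable swaps can cycle in an S-MDG with distinct types. Hence no potential function decreases under all of them.*

*Proof.* We multiply all types by $10$. Take a cycle $s_1,\dots,s_6$. Add a node adjacent to $s_1,s_2,s_4,s_5$ that holds type $0$, and a node adjacent to $s_3,s_6$ that holds type $10$. The following swaps are weakly profitable, where agents are named by their types.

| Types on $s_1,\dots,s_6$ | Swap | Gaining agent's cost | Partner's cost |
|---|---|---|---|
| $2,1,3,9,7,8$ | $2$ with $9$ | $6\to5$ | $9\to9$ |
| $9,1,3,2,7,8$ | $1$ with $7$ | $8\to7$ | $7\to7$ |
| $9,7,3,2,1,8$ | $8$ with $3$ | $7\to6$ | $7\to7$ |

The result is $9,7,8,2,1,3$, which is the initial profile rotated by three positions. This rotation is an automorphism of the graph, so three more swaps restore the initial profile. ∎

Lastly, a BFS placement need not be a PSE, even if the root has minimum degree and siblings are sorted by degree. Take the path $1,2,3,7$ together with a clique on $\{2,4,5,6\}$. Place the types $0,1,2,7,8,9,10$, again multiplied by $10$, on the nodes $1,\dots,7$. If the agents on nodes $3$ and $6$ swap, the cost of the first drops from $8$ to $6$, while the second still pays $8$.

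Despite these obstacles, we prove the following.

**Theorem 1.** *For every connected graph $G$, one can compute in $O(|E|)$ time a profile $\sigma$ with the following property. For all distinct types $t(1)<\dots<t(n)$, no coalition that occupies an independent set or a clique in $\sigma$ has a weakly profitable trade. In particular, $\sigma$ is a PSE.*

The last statement follows because any two nodes form an independent set or a clique.

### 2.1 Doubly Sorted Numberings

Given a numbering of the nodes by $1,\dots,n$, we identify each node with its number. Let
$$\ell(u)=\min N(u),\qquad r(u)=\max N(u),$$
and define $\ell[u]$ and $r[u]$ in the same way from $N[u]$.

The numbering is *doubly sorted* if all non-adjacent nodes $u<v$ satisfy

- **(S1)** $\ell(u)\le\ell(v)$,
- **(S2)** if $\ell(u)=\ell(v)$ and $r(u)>u$, then $r(u)\le r(v)$,

and all adjacent nodes $u<v$ satisfy the same conditions with $\ell[\cdot]$ and $r[\cdot]$.

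Condition (S1) is the BFS property used by Bilò et al. [2023]. Condition (S2) orders siblings by their rightmost neighbors. The difficulty is that the numbers of these neighbors depend in turn on the order of the siblings. We resolve this with two sweeps.

**Lemma 2.** *Every connected graph has a doubly sorted numbering, and one can be computed in $O(|E|)$ time.*

*Proof.* The *forward sweep* partitions $V$ into a sequence of *cells*. It maintains a set $D$ of discovered nodes and a first-in-first-out queue of node sets called *blocks*.

Choose a node $\rho$ of minimum degree. The first cell is $\{\rho\}$. It *creates* the block $N(\rho)$, which enters the queue, and we set $D=N[\rho]$. While the queue is non-empty, remove its first block $B$ and repeat the following until $B$ is empty.

1. Choose $v\in B$ that minimizes $|N(v)\setminus D|$, and let $X=N(v)\setminus D$.
2. Add $X$ to $D$.
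3. Make $K=\{w\in B:N(w)\subseteq D\}$ the next cell, and remove $K$ from $B$.
4. If $X\neq\emptyset$, then $K$ *creates* the block $X$, which joins the queue.

Once a node is in a cell, all its neighbors are in $D$. Every discovered node eventually enters a cell, so by connectivity the cells partition $V$.

We reserve consecutive intervals of numbers for the cells, in the order in which they were formed. The blocks then also receive consecutive intervals, in the order of their creation. In particular, each intermediate set $D$ is an initial segment of the numbering.

The *backward sweep* assigns the numbers $p=n,n-1,\dots,1$. Let $U$ be the set of unnumbered nodes in the cell for which $p$ is reserved. We give $p$ to a node of $U$ chosen by the first applicable rule.

- **(R1)** If some node of $U$ has a numbered neighbor, choose one whose largest numbered neighbor is as large as possible.
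- **(R2)** If some node of $U$ has a neighbor in $U$, choose such a node.
- **(R3)** Choose any node of $U$.

We now verify (S1) and (S2) for all $u<v$.

*The root.* Let $u=1$ and $k=\deg(\rho)$, so that $N(1)=\{2,\dots,k+1\}$. If $v$ is not adjacent to $1$, then $N(v)$ consists of at least $k$ numbers larger than $1$. Hence $\ell(v)\ge2=\ell(1)$ and $r(v)\ge k+1=r(1)$. If $v$ is adjacent to $1$, then $\ell[v]=\ell[1]$, and $|N[v]|\ge k+1$ gives $r[v]\ge r[1]$. From now on, let $u>1$.

*Different blocks.* Suppose that cell $K$ creates block $X$. By the minimality in step 1, every node of $K$ is adjacent to all of $X$. No node of an earlier cell has a neighbor in $X$. Thus $\ell(x)=\ell[x]=\min K$ for all $x\in X$, and this also holds for the block created by the root. Later blocks are created by later cells. So (S1) holds, with equality exactly if $u$ and $v$ lie in the same block. It remains to check (S2) within a block.

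*Same block, different cells.* Just after the cell of $u$ is formed, we have $N[u]\subseteq D$ and $N(v)\not\subseteq D$. As $D$ is an initial segment, $r[u]<r(v)$. This gives both versions of (S2).

*Same cell.* Assume $r(u)>u$. We claim that $r(u)\le r(v)$ or $r(u)=v$. This suffices, since the second case requires $u$ and $v$ to be adjacent, and then $r[u]\le r[v]$.

Consider the moment at which $v$ is chosen. At that moment, $u\in U$. If $r(u)>v$, then (R1) applies and gives $r(v)\ge r(u)$.

If $u<r(u)<v$, then $r(u)\in U$ as well, so $v$ is chosen by (R1) or (R2). Under (R1), $r(v)>v>r(u)$. Under (R2), $v$ has a neighbor in $U$, and no node of $U$ has a neighbor larger than $v$. The next step therefore uses (R1) and gives the number $v-1$ to a neighbor of $v$. So $r(v)=v-1\ge r(u)$.

The linear-time implementation is given in Appendix A. ∎

### 2.2 Stability

**Lemma 3.** *Let the types be distinct, and place every agent $i$ on node $i$ of a doubly sorted numbering. If a coalition $C$ occupies an independent set or a clique, then it has no weakly profitable trade.*

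*Proof.* If $C$ is independent, set $L_i=t(\ell(i))$ and $R_i=t(r(i))$ for $i\in C$. If $C$ is a clique, use $\ell[i]$ and $r[i]$ instead. In the first case, a trade of $C$ does not change the set of agents on $N(i)$. In the second case, it does not change the set of agents on $N[i]$. So, in both cases, a member $x$ who ends up on node $i$ pays
$$f_i(x)=\max\{t(x)-L_i,\;R_i-t(x)\}.$$
Since the types are distinct, (S1) and (S2) give the following for all members $i<j$.

- **(P1)** $L_i\le L_j$.
- **(P2)** If $L_i=L_j$ and $R_i>t(i)$, then $R_i\le R_j$.

Consider a trade that sends each member $x$ to node $\pi(x)$ and in which no member loses. Fix a cycle $Z$ of $\pi$. We show that no member of $Z$ gains. All agents mentioned below belong to $Z$.

Let $b_x=2t(x)-L_x$. Call $x$ *left-bound* if $R_x\le b_x$, so that she initially pays $t(x)-L_x$. Otherwise, call her *right-bound*. Then she initially pays $R_x-t(x)$, and $R_x>t(x)$. As no member loses, we have:

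- **(A)** If $x$ is left-bound, then $L_{\pi(x)}\ge L_x$ and $R_{\pi(x)}\le b_x$.
- **(B)** If $x$ is right-bound, then $R_{\pi(x)}\le R_x$ and $2t(x)-L_{\pi(x)}\le R_x$.

Call $z$ *dominant* if she is right-bound and $R_z>b_y$ for every left-bound $y<z$.

*Case 1: Nobody is dominant.* Let $L$ be the smallest value of $L_x$ on $Z$, and suppose that $L_{\pi(x)}=L$. If $x$ were right-bound, then (B) would give $R_x\ge2t(x)-L>b_y$ for all $y<x$, making $x$ dominant. So $x$ is left-bound, and (A) gives $L_x=L$.

Going backwards around the cycle, we find that every $x$ is left-bound with $L_x=L$. She pays $t(x)-L$ before the trade and at least as much afterwards.

*Case 2: Somebody is dominant.* Let $z$ be the largest dominant agent. We first observe:

**(∗)** No right-bound $x>z$ satisfies both $R_x\ge R_z$ and $R_x\ge2t(x)-L_z$.

Indeed, such an $x$ would be dominant. A left-bound $y<z$ has $b_y<R_z\le R_x$, and by (P1) a left-bound $y$ with $z<y<x$ has $b_y\le2t(y)-L_z<R_x$.

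Define
$$Z^-=\{w\le z:R_w\ge R_z\},\qquad Z^+=\{w>z:L_w=L_z\}.$$
By (P1) and (P2), every $w\in Z^-\cup Z^+$ satisfies
$$L_w\le L_z\quad\text{and}\quad R_w\ge R_z.\tag{1}$$
Suppose that $\pi(x)\in Z^-\cup Z^+$.

- If $x$ is right-bound, then (B) and (1) give $R_x\ge R_z$ and $R_x\ge2t(x)-L_z$. By (∗), we have $x\le z$, so $x\in Z^-$.
- If $x$ is left-bound, then (A) and (1) give $b_x\ge R_z$ and $L_x\le L_z$. As $z$ is dominant, we have $x>z$. By (P1), $x\in Z^+$.

Going backwards around the cycle from $z\in Z^-$, we obtain $Z=Z^-\cup Z^+$. Moreover, $Z^-$ consists of the right-bound agents and $Z^+$ of the left-bound ones.

For $x\in Z^+$, (A) and (1) give $L_{\pi(x)}=L_z=L_x$. So $x$ does not gain.

To handle $Z^-$, let $h(w)=R_w$ on $Z^-$ and $h(w)=R_z$ on $Z^+$. We claim that $h(\pi(x))\le h(x)$ for all $x$. For $x\in Z^-$, this follows from $h(\pi(x))\le R_{\pi(x)}\le R_x$. For $x\in Z^+$, it is immediate if $\pi(x)\ge z$. Otherwise, $w=\pi(x)<z$ is right-bound with $L_w=L_z$, and (P2) gives $h(w)=R_w\le R_z=h(x)$.

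Thus $h$ is constant on the cycle, with value $R_z$. Every $x\in Z^-$ therefore has $R_x=R_z\le R_{\pi(x)}$ and does not gain. ∎

Lemmas 2 and 3 prove Theorem 1. If some types coincide, the same profile is still an SE, because a profitable swap would stay profitable under a small order-preserving perturbation to distinct types. So Theorem 1 implies the linear-time construction of an SE for arbitrary types by Bilò et al. [2023].

### 2.3 Side Payments

An agent who gains might compensate a partner who loses a little. Our profile withstands every payment below the smallest gap between two types. In the worst case, this is optimal up to a factor of two.

**Proposition 3.** *Let $\gamma=\min_{i\ne j}d(i,j)>0$.*

1. *In the profile of Theorem 1, if one agent gains from a swap, then her partner loses at least $\gamma$.*
2. *For every $\gamma<1/8$, there is a game with smallest gap $\gamma$ in which every profile admits a swap where one agent gains at least $1-6\gamma$ and the other loses at most $2\gamma$. This swap decreases the sum of their costs.*

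*Proof.* For the first part, let $i<j$ swap, and use the notation of Lemma 3 for $C=\{i,j\}$.

Suppose that $j$ gains. Since $L_i\le L_j$, this requires $R_j>R_i$ and $R_j-t(j)>t(j)-L_i$. Then $R_j-t(i)$ exceeds both $R_i-t(i)$ and $t(i)-L_i$ by at least $\gamma$. So $i$ loses at least $\gamma$.

Suppose that $i$ gains. If $L_i=L_j$, she would have to be right-bound with $R_j<R_i$, contrary to (P2). So $L_i<L_j$, and hence $f_i(j)\ge t(j)-L_j+\gamma$. Her gain also requires $R_j<R_i$ or $R_j-t(i)<t(i)-L_i$. Either inequality gives $f_i(j)\ge R_j-t(j)+\gamma$. So $j$ loses at least $\gamma$.

For the second part, use the graph of Proposition 1 with the two groups of types $\{0,\gamma,2\gamma\}$ and $\{1-2\gamma,1-\gamma,1\}$. Treating each group as one type, that proof finds an exposed node and a surrounded node that are non-adjacent and hold different groups. Let their agents swap. The cost of the first drops from at least $1-4\gamma$ to at most $2\gamma$. The second already has a neighbor in the opposite group, so her cost is within $2\gamma$ of her largest possible cost. ∎

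## 3 Computational Complexity

We now drop each of the two assumptions on the types in turn. Membership in NP is immediate in both cases, since all swaps in a given profile can be checked in polynomial time.

### 3.1 Repeated Types

**Theorem 2.** *Deciding whether an S-MDG has a PSE is NP-complete, even if all types are $0$ or $1$ and $G$ is a split graph.*

*Proof.* We reduce from Independent Set [Garey and Johnson, 1979]. Let $H$ be a graph with $h$ nodes and $m$ edges, and let $q$ be the required size. We may assume $m\ge1$ and $3\le q\le h-2$, as the other cases are solvable in polynomial time.

The graph $G$ has a *hub* for each node of $H$, and the hubs form a clique. Each hub has $m$ leaves of its own. For each edge of $H$, a *connector* is adjacent to the two corresponding hubs. Exactly $q(m+1)$ agents have type $0$, and the others have type $1$. Each type has at least $2(m+1)$ agents.

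Given an independent set of size $q$, place type $0$ on its hubs and their leaves. Every hub has the same type as its leaves, and every connector has type $1$ and a neighbor of type $1$. No node is surrounded, so the profile is a PSE by Lemma 1.

Conversely, consider a PSE. We first show that each type $a$ occupies at least two hubs.

- Suppose that $a$ occupies no hub. Then it occupies at least $m+2$ leaves, and hence leaves of two different hubs. Such a leaf of the first hub is surrounded, and the second hub is exposed. This contradicts Lemma 1.
- Suppose that $a$ occupies exactly one hub. This hub, its leaves and the connectors provide only $2m+1$ nodes. So $a$ occupies a leaf of another hub, and this leaf is surrounded. Any third hub holds the other type and is exposed, again contradicting Lemma 1.

In particular, all hubs are exposed. If a leaf differed in type from its hub, then Lemma 1 would apply to this leaf and a second hub of the same type as its hub. So every leaf has the type of its hub.

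Let $I$ be the set of hubs of type $0$, and let $s\le m$ be the number of connectors of type $0$. Then $|I|(m+1)+s=q(m+1)$, so $s=0$ and $|I|=q$. If $I$ contained both ends of an edge of $H$, its connector would be surrounded. Since $q\ge3$, some hub in $I$ is not adjacent to this connector, contradicting Lemma 1. Hence $I$ is independent in $H$. ∎

### 3.2 Types Beyond the Line

On the line, the agent farthest from any given agent is one of the two extremes. On a circle, farthest agents can form long chains. The next reduction uses such chains.

**Theorem 3.** *For pairwise distinct types on a circle, or in the Euclidean plane, deciding whether an S-MDG has a PSE is NP-complete, even on complete multipartite graphs.*

*Proof.* We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [Garey and Johnson, 1979, SP17]. Given positive integers $x_k,y_k,z_k$ for $k\in[m]$, it asks for permutations $\alpha,\beta$ with $x_{\alpha(k)}+y_{\beta(k)}=z_k$ for all $k$. We may assume $\sum_k(x_k+y_k)=\sum_kz_k$. Let $M$ be the largest input number plus one.

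*The graph.* Let $G$ be complete multipartite with $2m$ parts, of sizes $x_k+2M$ and $y_k+4M$ for $k\in[m]$. The agents form $m$ *chains*. Chain $k$ consists of the agents $(k,1),\dots,(k,c_k)$, where $c_k=z_k+6M$. Every chain is longer than every part. If two part sizes sum to a chain length, then one is an $x$-part and the other a $y$-part.

*The types.* Let $c=\max_kc_k$ and $\varepsilon=1/(8mc^2)$. On $\mathbb R/\mathbb Z$, set
$$t(k,s)=\frac{k}{2m}+\frac s2+\varepsilon s^2 .$$
The first two terms sum to a multiple of $1/(2m)$, and the last term lies in $(0,1/(8m)]$. Two of these multiples coincide modulo $1$ only within a chain, for indices of equal parity. So the types are distinct.

Two of the multiples are antipodal only within a chain, for indices $s,s'$ of opposite parity. These agents have distance $\frac12-\varepsilon|s^2-s'^2|>\frac12-\frac1{8m}$. Every other pair has distance at most $\frac12-\frac3{8m}$. Each agent $a$ therefore has a unique farthest agent $\varphi(a)$, namely
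$$\varphi(k,1)=(k,2),\qquad \varphi(k,s)=(k,s-1)\quad\text{for }s\ge2 .$$

For the plane, map the types to the unit circle. Chord length increases with arc distance. All types are multiples of $\varepsilon$, so unequal chord lengths differ by $\Omega(\varepsilon^2)$. Rounding the coordinates to $O(\log(1/\varepsilon))$ bits thus preserves distinctness and $\varphi$. The rest of the proof uses only $\varphi$.

*The equilibria.* Call $a$ *sheltered* if $\varphi(a)$ lies in her own part. An agent pays her largest possible cost exactly if she is unsheltered.

A swap within a part changes no cost. A sheltered agent loses by moving to another part. If two unsheltered agents $a,b$ from different parts swap, then neither loses, and $a$ gains exactly if $\varphi(a)\ne b$ and $\varphi(a)$ lies in the part that $b$ leaves. Hence a profile is a PSE if and only if:

**(†)** For every unsheltered $a$, all agents other than $\varphi(a)$ in the part of $\varphi(a)$ are sheltered.

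*From a matching to a PSE.* For each $k$, fill the $x$-part $\alpha(k)$ with an initial segment of chain $k$, and the $y$-part $\beta(k)$ with the rest of that chain. All agents in $x$-parts are sheltered. In each $y$-part, only the agent of smallest index is unsheltered, and her farthest agent lies in an $x$-part. So (†) holds.

*From a PSE to a matching.* Assume (†) and fix a chain $k$. We show that it meets at most two parts. Since it does not fit in one part, there is a largest $s\ge2$ such that $(k,s)$ and $b=(k,s-1)$ lie in different parts. The agents $(k,s),\dots,(k,c_k)$ share one part. Let $P$ be the part of $b$. By (†), all agents in $P\setminus\{b\}$ are sheltered.

Suppose that $b$ is unsheltered, and let $w\in P\setminus\{b\}$. Then $\varphi(w)\in P$. Moreover, every $a$ with $\varphi(a)=w$ lies in $P$, because otherwise (†) would make $b$ sheltered. So $P$ contains the chain neighbors of each of its agents other than $b$.

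Such an agent $w$ exists, since $|P|\ge2$. She cannot belong to another chain, because that whole chain would then lie in $P$. Hence $w=(k,s')$ with $s'<s-1$. Walking up the chain from $w$ gives $(k,s-2)\in P$. But $(k,s-2)=\varphi(b)$, so $b$ is sheltered, a contradiction.

Thus all agents in $P$ are sheltered, and $P$ contains $(k,s-1),\dots,(k,1)$. So chain $k$ meets at most two parts.

The $m$ chains together fill all $2m$ parts. Therefore every chain meets exactly two parts, and every part meets exactly one chain. Each $c_k$ is then the sum of the sizes of an $x$-part and a $y$-part, which yields the required matching. ∎

## 4 Conclusion

For distinct types on the line, equilibria of the Maximum Type-Distance Game do not depend on the veto of indifferent agents. Without this veto the potential function disappears, but a suitable vertex ordering still gives a stable profile in linear time. With repeated types, or with types on a circle or in the plane, existence becomes NP-complete to decide.

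Two questions remain open. First, Theorem 1 covers types held by one agent each, while Proposition 1 uses three agents per type. Does a PSE always exist on the line if each type is held by at most two agents? Second, Proposition 2 shows that weakly profitable swaps can cycle, but not that they must. For distinct types on the line, can a PSE be reached from every profile by some sequence of such swaps?

## References

- A. Agarwal, E. Elkind, J. Gan, A. Igarashi, W. Suksompong, A. A. Voudouris. Schelling games on graphs. *Artificial Intelligence* 301, 2021.
- D. Bilò, V. Bilò, M. Döring, P. Lenzner, L. Molitor, J. Schmidt. Schelling games with continuous types. *IJCAI*, 2023. arXiv:2305.06819.
- V. Bilò, G. Monaco, L. Moscardelli. Hedonic games with fixed-size coalitions. *AAAI*, 2022.
- A. Chauhan, P. Lenzner, L. Molitor. Schelling segregation with strategic agents. *SAGT*, 2018.
- E. Cuthill, J. McKee. Reducing the bandwidth of sparse symmetric matrices. *ACM National Conference*, 1969.
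- A. Damamme, A. Beynier, Y. Chevaleyre, N. Maudet. The power of swap deals in distributed resource allocation. *AAMAS*, 2015.
- M. de la Haye, P. Lenzner, F. Soheil, M. Wunderlich. Metric hedonic games on the line. arXiv:2602.05888, 2026.
- A. Deligkas, E. Eiben, Š. Schierreich, A. A. Voudouris. Network allocation games with anonymous preferences. *SAGT*, 2026. arXiv:2607.23248.
- H. Echzell, T. Friedrich, P. Lenzner, L. Molitor, M. Pappik, F. Schöne, F. Sommer, D. Stangl. Convergence and hardness of strategic Schelling segregation. *WINE*, 2019.
- M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- I. P. King. An automatic reordering scheme for simultaneous equations derived from network systems. *International Journal for Numerical Methods in Engineering* 2, 1970.
- L. Kreisel, N. Boehmer, V. Froese, R. Niedermeier. Equilibria in Schelling games: computational hardness and robustness. *AAMAS*, 2022.
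- J. Rodríguez. Seat arrangement problems under B-utility and W-utility. arXiv:2406.09965, 2024.
- T. C. Schelling. Dynamic models of segregation. *Journal of Mathematical Sociology* 1, 1971.
- L. Shapley, H. Scarf. On cores and indivisibility. *Journal of Mathematical Economics* 1, 1974.

## A Omitted Details from Section 2

We show that both sweeps of Lemma 2 run in $O(n+|E|)=O(|E|)$ time.

*Forward sweep.* For every node $w$, maintain the counter $|N(w)\setminus D|$. Keep the nodes of the current block in doubly linked buckets indexed by this counter. Step 1 scans the buckets upwards from $0$ and takes $O(1+|X|)$ time. Adding a node $x$ to $D$ causes $O(\deg(x))$ counter and bucket updates. The new cell is then the content of bucket $0$. There are at most $n$ cells, and every node enters $D$ once.

*Backward sweep.* Keep a first-in-first-out list for each cell. When a node is numbered, append each of its unnumbered neighbors to the list of that neighbor's cell, unless it has been listed before. Numbers are assigned in decreasing order, so (R1) amounts to removing the first entry of the current cell's list.

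If this list is empty, then no node of $U$ has a numbered neighbor. The candidates for (R2) are then exactly the unnumbered nodes of the cell that have a neighbor in the same cell. The nodes with such a neighbor can be listed in advance. One pointer through this list and one through the whole cell implement (R2) and (R3) in linear total time. ∎
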